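# The one-dimensional mean-partition problem with uniform random data

Claude

*Autonomous unpublished manuscript*

**Abstract** The mean-partition polytope of $n$ numbers is the convex hull of the vectors of part averages of their feasible partitions into $p$ parts. Chang, Hwang and Rothblum bounded its number of vertices by $p!$ times the number of feasible shapes, which can be of order $n^{p-1}$. We study how far this bound can be lowered when $p\ge2$ is fixed and the numbers are independent and uniform on an interval. With unrestricted shapes, the number of vertices divided by $\sqrt n$ converges in distribution to an explicit positive functional of Brownian motion. With any prescribed bounds on the part sizes, the expected number is $O(\sqrt n\log^{2p-2}n)$. So the best exponent for bounded shapes is $1/2$, for every $p$. For general prescribed sets of shapes and $p\ge3$, it lies between $p-3+2/p$ and $p-2$.

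**Keywords** Partition problems · Means · Random polytopes · Lower bounds

## 1 Introduction

Let $\theta^1<\dots<\theta^n$ be real numbers and let $2\le p<n$. We consider ordered partitions $\pi=(\pi_1,\dots,\pi_p)$ of $\{1,\dots,n\}$ into nonempty parts. The vector $(n_1,\dots,n_p)$ of part sizes is the *shape* of $\pi$, and $\bar\theta^\pi\in\mathbb R^p$ lists the averages of the $\theta^k$ over the parts. The number $p$ is fixed, and implied constants may depend on it.

Given a nonempty set $\Delta$ of shapes and a function $g$ on $\mathbb R^p$, the *mean-partition problem* asks for a partition with shape in $\Delta$ that maximizes $g(\bar\theta^\pi)$. It is a *bounded-shape* problem if $\Delta$ is defined by inequalities $L_i\le n_i\le U_i$ with integers $1\le L_i\le U_i\le n$. It is the *size* problem if every shape is allowed.

The convex hull of the feasible vectors $\bar\theta^\pi$ is the *mean-partition polytope*. We write $V(\Delta)$ for its number of vertices, and $V_n$ for this number in the size problem. To within one, $V(\Delta)$ is the number of evaluations needed to maximize a general convex $g$ (Lemma 2.1).

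Anily and Federgruen [2] treated separable objectives. Chang, Hwang and Rothblum [5] reduced each single shape to a sum-partition problem, of the kind studied in [7], and obtained
$$V(\Delta)\le p!\,|\Delta|. \tag{1.1}$$
Their Theorem 4.5 accordingly solves the problem, for quasi-convex $g$, with effort proportional to $|\Delta|$. For the size problem this is of order $n^{p-1}$. Their Example 4.1, with four equally spaced numbers, shows that (1.1) can be strict. We know of no better published bound, and of no earlier study of these polytopes for random data.

This paper asks how far (1.1) can be improved for *uniform data*, that is, for the order statistics of $n$ independent uniform points of an interval. The set $\Delta$ is always chosen before the data are drawn.

In Sect. 2 we show that bounded-shape polytopes have $O(n)$ vertices for all data, and that this order is attained. For equally spaced numbers, $V_n=p\cdot p!$ for every $n$.

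In Sect. 3 we find that uniform data fall strictly between these two cases. For $w\in C[0,1]$ put
$$(Tw)(t)=\frac1{1-t}\int_t^1w-\frac1t\int_0^tw,\qquad \Phi(w)=2\int_0^1\widehat{Tw}-(Tw)(0)-(Tw)(1), \tag{1.2}$$
where $Tw$ is extended continuously to the endpoints and a hat denotes the least concave majorant. With $B$ a standard Brownian motion, we prove that
$$V_n/\sqrt n\ \longrightarrow\ p!\,(p-1)\,\Phi(B) \tag{1.3}$$
in distribution, that the expectations converge, and that $\Phi(B)>0$ almost surely.

In Sect. 4 we prove that, for uniform data, every bounded-shape problem satisfies
$$\mathbb E\,V(\Delta)=O(\sqrt n\,\log^{2p-2}n), \tag{1.4}$$
with a constant independent of the bounds. Thus the exponent $p-1$ can be lowered to $1/2$, and by (1.3) no further.

In Sect. 5 we consider general $\Delta$ with $p\ge3$. The worst case is then $\Theta(n^{p-2})$. Even for uniform data, (1.1) is tight up to a constant factor for some sets of $\Omega(n^{p-3+2/p})$ shapes.

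The exponent $1/2$ has a known origin. An integrated centered random walk of finite variance stays positive for $n$ steps with probability of order $n^{-1/4}$. Sinai [9] proved this for the simple walk, and Dembo, Ding and Gao [6] in general. Two-sided events of this type govern the critical number of clusters in the one-dimensional gas studied by Vysotsky [10]. Those results concern a single walk. A vertex of our polytope can be exposed by a data-dependent combination of several walks, so we give direct proofs. We borrow a counting idea from [6], the idea of counting linear pieces by a divergence from Meyer and Woodroofe [8], and the second-order Stein identity from Bellec and Zhang [4].

## 2 Vertices of bounded-shape mean-partition polytopes

In this section the data are arbitrary. The first lemma is a standard adversary argument.

**Lemma 2.1** *If $g$ is quasi-convex, then $V(\Delta)$ evaluations of $g$ suffice to find an optimal partition. A deterministic algorithm that accesses $g$ only through evaluations, and succeeds for every convex $g$, makes at least $V(\Delta)-1$ evaluations for some convex $g$.*

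*Proof* A quasi-convex function attains its maximum over the polytope $P$ at a vertex. For the lower bound, assume $V(\Delta)\ge2$ and move the origin to the relative interior of $P$. Let $g_0$ be the gauge of $P$ composed with the orthogonal projection onto the span of $P$. For each vertex $v$ choose $c_v$ in this span with $c_v\cdot v=1$ and $c_v\cdot x<1$ elsewhere on $P$. Put $g_v(x)=\max\{g_0(x),(1+\varepsilon)c_v\cdot x\}$.

The unique maximizer of $g_v$ on $P$ is $v$, and the sets $\{g_v\ne g_0\}$ are pairwise disjoint for small $\varepsilon>0$. So any $V(\Delta)-2$ evaluations of $g_0$ are consistent with two different functions $g_v$. □

Every vertex uniquely maximizes some function $c\cdot x$ with $c$ generic. By this we mean that all $c_i\ne0$, and that $c_i/k\ne c_j/l$ for $i\ne j$ and $1\le k,l\le n$. Consider a partition that attains the vertex, and label its parts so that the numbers $\gamma_i=c_i/n_i$ satisfy
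$$\gamma_1<\dots<\gamma_p. \tag{2.1}$$
As in [5], $c\cdot\bar\theta^\pi=\sum_i\gamma_i\sum_{k\in\pi_i}\theta^k$. Exchanging two elements shows that $\pi_i=\{s_{i-1}+1,\dots,s_i\}$ for some *cuts* $0=s_0<s_1<\dots<s_p=n$. We say that such a partition is consecutive *in natural order*.

The mean vector of a consecutive partition determines the order of its parts, and then its cuts from left to right. Hence each vertex comes from exactly one partition, which we call *extreme*. Note that moving $s_a,\dots,s_{b-1}$ one step to the right strictly raises the means of parts $a,\dots,b$ and leaves the others unchanged.

**Lemma 2.2** *In a bounded-shape problem, an extreme partition in natural order has no indices $i<j<k$ with $n_i>L_i$, $n_j<U_j$ and $n_k>L_k$. Consequently,*
$$V(\Delta)\le p!\Big(\sum_iU_i-n+1\Big). \tag{2.2}$$

*Proof* Suppose that such indices exist. If $c_j<0$, then $c_i,\dots,c_j<0$ by (2.1), and moving $s_i,\dots,s_{j-1}$ one step to the left is a feasible improvement. If $c_j>0$, then moving $s_j,\dots,s_{k-1}$ one step to the right is a feasible improvement. Both are impossible.

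Now lay intervals of lengths $U_i-L_i$ end to end. By the first assertion, the numbers $n_i-L_i$ are the lengths of their intersections with one window of length $n-\sum_iL_i$ with integer endpoints. This window has $\sum_iU_i-n+1$ positions, and there are $p!$ orders. □

For the size problem we need an exact count. For $1\le m<n$, let $\alpha_m$ be the average of the first $m$ numbers and $\beta_m$ that of the others. In terms of the gaps $\xi_h=\theta^{h+1}-\theta^h$,
$$D_m:=\beta_m-\alpha_m=\sum_{h=1}^{n-1}\Gamma(m,h)\,\xi_h,\qquad \Gamma(m,h)=\min\Big\{\frac hm,\frac{n-h}{n-m}\Big\}. \tag{2.3}$$
Call $k\in\{2,\dots,n-2\}$ a *corner* if the least concave majorant of the sequence $(-1/D_m)$ changes slope at $k$. Let $X(\theta^1,\dots,\theta^n)$ be the number of corners.

**Lemma 2.3** *For the size problem,*
$$V_n=p!\Big(p+\sum_{a=1}^{p-1}X(\theta^a,\dots,\theta^{n-p+a+1})\Big). \tag{2.4}$$

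*Proof* First let $p=2$ and $2\le k\le n-2$. The sequences $\alpha_m$ and $\beta_m$ increase strictly. Together with (2.1), this shows that the cut $k$ gives an extreme partition exactly when it uniquely maximizes $\rho\beta_m-\sigma\alpha_m$ for some $\rho,\sigma>0$. If $\mu$ is the overall average, then
$$\rho\beta_m-\sigma\alpha_m=(\rho-\sigma)\mu+D_m\lambda(m),\qquad \lambda(m)=\frac{\rho m+\sigma(n-m)}n .$$
After scaling, the condition says that $\lambda(m)\le1/D_m$, with equality exactly at $k$. So $k$ is a corner.

Conversely, a corner provides such an affine function $\lambda$, with real $\rho$ and $\sigma$. An interior unique maximizer forces $\rho\sigma>0$, and $\lambda(k)>0$ makes both positive.

For general $p$, apply Lemma 2.2 with $L_i=1$ and $U_i=n$. An extreme partition in natural order has either one non-singleton part, or two adjacent ones, $a$ and $a+1$. The singletons can be fixed by successively minimizing the first coordinates and maximizing the last ones, and this defines a face of the polytope. In the first case the face is a point, which gives $p$ vertices. In the second case it is a copy of the two-part polytope of $\theta^a,\dots,\theta^{n-p+a+1}$. □

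**Example 2.1** If $\theta^i=i$, then $D_m$ is constant, so $V_n=p\cdot p!$. This extends Example 4.1 of [5].

Next let $\theta^i=3n^2i-i^3$. For any $N$ consecutive terms, the formulas for sums of powers show that $D_m$ is a quadratic in $m$ with leading coefficient $-N/4$. So $-1/D_m$ is strictly concave and every admissible index is a corner. Hence
$$V_n=p!\,\big((p-1)(n-p)+1\big).$$
This is equality in (2.2) with $U_i=n-p+1$, so it is the exact maximum of $V_n$. □

## 3 The size problem with uniform data

Increasing affine maps of the data do not change $V(\Delta)$. By the exponential representation of uniform spacings, we may therefore assume that $\theta^1=1$ and that the gaps $\xi_h$ are independent exponential variables of mean 1. Then $x_k=\theta^k-k$ is a centered random walk with steps of variance 1.

Put $K=A\log n$, where $A$ is a sufficiently large constant, and let $G$ be the event
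$$|x_j-x_i|\le K\sqrt{|j-i|}\qquad\text{for all }1\le i,j\le n. \tag{3.1}$$
We have
$$\mathbb E\,e^{t(\xi_h-1)}\le e^{t^2}\qquad\text{for }|t|\le\tfrac12. \tag{3.2}$$
Markov's inequality with $t=\pm1/(2\sqrt{|j-i|})$ gives $\mathbb P(G^c)\le3n^{2-A/2}$. From now on $n$ is large.

The next lemma is the exponential version of the identity in [4]. We prove it because the orthant has a boundary.

**Lemma 3.1** *Let $f:[0,\infty)^{n-1}\to\mathbb R^{n-1}$ be bounded and Lipschitz, with $f_k(\xi)=0$ whenever $\xi_k=0$. Then $Y=\sum_k(\partial_kf_k-f_k)(\xi)$ satisfies*
$$\mathbb E\,Y=0,\qquad \mathbb E\,Y^2=\mathbb E\sum_{h,k}\partial_hf_k\,\partial_kf_h .$$

*Proof* Extend $f$ to $\mathbb R^{n-1}$ by replacing each argument by its positive part. For small $|t|$, the map $\xi\mapsto\xi+tf(\xi)$ is a bi-Lipschitz bijection that preserves the sign of every coordinate. So it maps the orthant onto itself. With $f'$ denoting the Jacobian matrix, a change of variables gives
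$$1=\mathbb E\Big[\det(I+tf')\,e^{-t\sum_kf_k}\Big]=\mathbb E\exp\Big(tY-\tfrac12t^2\operatorname{tr}\big((f')^2\big)+O(t^3)\Big).$$
The error is uniform in $\xi$. Compare the coefficients of $t$ and $t^2$. □

The functional $\Phi$ of (1.2) is positively homogeneous, is unchanged by adding a constant to $w$, and is 8-Lipschitz in the maximum norm. Let $w_n$ be the polygonal path with $w_n(0)=0$ and $w_n(k/n)=x_k$ for $1\le k\le n$. Doob's inequality gives
$$\mathbb E\,\Phi(w_n)^2\le256\,n. \tag{3.3}$$

**Lemma 3.2** *The number $X$ of corners satisfies $\mathbb E\,|X-\Phi(w_n)|=O(n^{1/4}\log n)$.*

*Proof* We construct a field $f$ whose coordinate sum is close to $\Phi(w_n)$ and whose divergence is close to $X$.

Put $y_m=n/2-n^2/(4D_m)$, and let $\hat y$ be its least concave majorant on $[1,n-1]$. For $2\le k\le n-2$ define
$$\kappa_k=2\hat y_k-\hat y_{k-1}-\hat y_{k+1},\qquad \omega_k=\frac{(k-1)(n-1-k)}{n-2},\qquad f_k=\zeta\,\omega_k\kappa_k ,$$
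where $\zeta=\min\{1,(\min_mD_m-1)^+\}$. Set $f_1=f_{n-1}=0$, and set $f=0$ wherever $\zeta=0$. Note that $\kappa_k>0$ exactly at the corners.

The field $f$ is bounded and Lipschitz, with constants that are polynomial in $n$ and independent of $A$. By this and (3.3), for large $A$ the event $G^c$ contributes $O(1)$ to each expectation below.

Suppose that $\xi_k=0$ and $\zeta>0$. By (2.3), for $m=k-1,k,k+1$ we have $D_m=\rho/m+\sigma/(n-m)$ with fixed $\rho,\sigma\ge0$. Weighted harmonic means are concave, so $1/D_m$ is concave on these three points, and $k$ is not a corner. Hence Lemma 3.1 applies to $f$.

*The sum of the field.* On $G$ we have $|D_m-n/2|\le K\sqrt n$. So $\zeta=1$ in a neighborhood of $\xi$, and
$$y_m=D_m-n/2+O(K^2)=(Tw_n)(m/n)+O(K^2).$$
The second difference of $\omega$ is $-2/(n-2)$, and $\omega$ vanishes at $1$ and $n-1$. Summation by parts shows that $\sum_k\omega_k\kappa_k$ is twice the average height of $\hat y$ above its chord. Since $Tw_n$ is $Kn$-Lipschitz, rescaling $[1,n-1]$ to $[0,1]$ and interpolating cost only $O(K)$. Therefore
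$$\sum_kf_k=\Phi(w_n)+O(K^2)\qquad\text{on }G. \tag{3.4}$$

*The derivatives of the field.* Almost surely no three points $(m,y_m)$ are collinear. Indeed, collinearity is a polynomial condition on $\xi$, and it is nontrivial by Example 2.1. So the set of corners is locally constant, and $f_k$ vanishes near $\xi$ unless $k$ is a corner.

Let $k$ be a corner, and let $i<k<j$ be its neighbors among the corners and the endpoints $1,n-1$. For a sequence $z$ write
$$[z]_k=\frac{z_k-z_i}{k-i}+\frac{z_k-z_j}{j-k}.$$
Then $\kappa_k=[y]_k$. Also $\partial_hy_m=q_m\Gamma(m,h)$, where $q_m=n^2/(4D_m^2)$.

On $G$, the differences $\alpha_{m+1}-\alpha_m$ and $\beta_{m+1}-\beta_m$ are within $K/\sqrt{m+1}$ and $K/\sqrt{n-m}$ of $1/2$, respectively. Summing gives
$$|D_m-D_k|\le\frac{4K|m-k|}{\sqrt{\min\{k,n-k\}}}.$$
Moreover $|q_m-q_k|=O(|D_m-D_k|/n)$, $\omega_k\le\min\{k,n-k\}$ and $0\le\Gamma\le1$. Thus, with $R_{kh}=\omega_k[\Gamma(\cdot,h)]_k$,
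$$\partial_hf_k=q_kR_{kh}+O(K/\sqrt n),\qquad q_k=1+O(K/\sqrt n). \tag{3.5}$$

The diagonal entry $R_{kk}=\omega_k\big(1/(n-i)+1/j\big)$ is a convex combination of $(n-1-k)/(n-i)$ and $(k-1)/j$. Hence
$$0\le1-R_{kk}\le\frac{2(k-i)}{n-i}+\frac{2(j-k)}j\le2\log\frac{n-i}{n-k}+2\log\frac jk .$$
The sum of these bounds over all corners is at most $4\log n$.

If $h<k$ is another corner, then $h\le i$ and
$$|R_{kh}|=\omega_k\,\frac hk\Big(\frac1i-\frac1j\Big)\le h\Big(\frac1i-\frac1j\Big)\le1 .$$
The sum of $h(1/i-1/j)$ over the corners $k>h$ telescopes and is at most 2. The case $h>k$ is symmetric. So $\sum R_{kh}^2\le5X$, where the sum is over pairs of corners. Only such pairs contribute to $\sum\partial_hf_k\,\partial_kf_h$. Using (3.5) and $X\le n$, we obtain on $G$
$$\sum_k\partial_kf_k=X+O\Big(\log n+\frac{KX}{\sqrt n}\Big),\qquad \sum_{h,k}\partial_hf_k\,\partial_kf_h=O(K^2X). \tag{3.6}$$

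*Conclusion.* The identity $\mathbb E\,Y=0$, with (3.3), (3.4) and (3.6), gives $\mathbb E\,X=O(\sqrt n)$. The second identity of Lemma 3.1 then gives $\mathbb E\,Y^2=O(K^2\sqrt n)$. On $G$ we have $X-\Phi(w_n)=Y+O(K^2+KX/\sqrt n)$, and the lemma follows. □

**Theorem 3.3** *Fix $p\ge2$ and consider the size problem with uniform data. Then $V_n/\sqrt n$ converges in distribution to $p!\,(p-1)\Phi(B)$, and*
$$\mathbb E\,V_n\sim p!\,(p-1)\,\mathbb E[\Phi(B)]\,\sqrt n .$$
*The variable $\Phi(B)$ is integrable and almost surely positive.*

*Proof* Apply Lemma 3.2 to each list in (2.4). Up to an additive constant, the path of each list is within $O(\max_h|\xi_h-1|)$ of $w_n$, and this maximum has expectation $O(\log n)$. Hence
$$\mathbb E\,\big|V_n-p!\,(p-1)\Phi(w_n)\big|=O(n^{1/4}\log n).$$
By Donsker's theorem, $\Phi(w_n)/\sqrt n$ converges in distribution to $\Phi(B)$. By (3.3), the limit is integrable and the expectations converge.

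To prove positivity, we show that $Z=TB$ exceeds its chord somewhere. As $t\to0$,
$$Z(t)-Z(0)=-\frac1t\int_0^tB+O(t).$$
The event $\int_0^tB<-t^{3/2}$ has a positive probability that does not depend on $t$. By Blumenthal's zero-one law, it almost surely occurs for arbitrarily small $t$. For these $t$ we have $Z(t)-Z(0)\ge\sqrt t-O(t)$, which suffices. □

The next example shows that the assumption of uniformity cannot simply be dropped.

**Example 3.1** Fix $0<\varepsilon<1$, and apply $Q(t)=t-\varepsilon t^3/3$ to a uniform sample from $[0,1]$. The resulting density is smooth, and it is nearly constant for small $\varepsilon$. We claim that $V_n=\Omega(n)$ with probability tending to one, where constants may now depend on $\varepsilon$.

Uniformly in $m$, the difference $D_m-D(m/n)$ tends to zero in probability, where $D(t)=\frac12-\varepsilon(1+t+t^2)/12$. The function $-1/D$ is strictly concave. So, with probability tending to one, the slope of the majorant of $(-1/D_m)$ drops by $\Omega(1/n)$ between $n/4$ and $3n/4$.

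The drop at a corner $k$ in this range is at most the absolute second difference of $1/D_m$ at $k$. By (2.3) this is $O(\xi_k/n+n^{-2})$. Also $\sum_k\xi_k^2\le3/n$ with probability tending to one, since this holds for uniform spacings. The Cauchy–Schwarz inequality now gives $X=\Omega(n)$. The same argument applies to each list in (2.4). □

## 4 Bounded-shape problems with uniform data

With bounds on the sizes, the two parts that exchange elements need not be adjacent. Several cuts then move together. We keep the notation of Sect. 3 and extend $(\xi_h)$ and $(x_k)$ to all integers.

For $j\ne0$, let $\bar x_s(j)$ be the average of $x$ over the elements that a cut passes when it moves from $s$ to $s+j$. These are $s+1,\dots,s+j$ if $j>0$, and $s+j+1,\dots,s$ if $j<0$. For $j,j'\ge1$ put $W_s(j,j')=\bar x_s(j)-\bar x_s(-j')$. Then
$$W_s(j,j')=(\xi_s-1)+\sum_{h=1}^{j}\Big(1-\frac hj\Big)(\xi_{s+h}-1)+\sum_{h=1}^{j'}\Big(1-\frac h{j'}\Big)(\xi_{s-h}-1). \tag{4.1}$$
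In particular, $W_s(j,j')$ is nondecreasing in every gap. The next lemma allows the stretches of the walk around different cuts to overlap.

**Lemma 4.1** *Fix integers $s_1,\dots,s_r$ with $r\le p$, and a probability vector $v\in\mathbb R^r$. Let $2\le M\le n$ and $\eta=(p+3)/K$. The event $\mathcal A$ that*
$$\sum_iv_iW_{s_i}(j,j')\ge-\eta\sqrt{j+j'}\qquad\text{for all }1\le j,j'\le M \tag{4.2}$$
*has probability $O(M^{-1/2})$, uniformly in the $s_i$ and in $v$.*

*Proof* Let $E_t$ be the event that $\sum_iv_iW_{s_i+t}(j,j')\ge1$ for all $1\le j,j'\le M$. Its probability does not depend on $t$. Put $z_t=\sum_iv_ix_{s_i+t}$.

Suppose that $k$ of the events $E_1,\dots,E_{M-1}$ occur. Their indices cut $\{1,\dots,M\}$ into $k+1$ blocks, and the average of $z$ rises by at least 1 from each block to the next. So $k\le2\max_{1\le t\le M}|z_t-z_0|$. Doob's inequality, applied to each walk, gives
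$$(M-1)\,\mathbb P(E_0)\le4\sqrt M. \tag{4.3}$$

We now map most of $\mathcal A$ into $E_0$, losing only a constant factor in probability. Choose $s=s_i$ with $v_i\ge1/p$. Let $H$ be the event that, for both signs and all $j\le M$,
$$\Big|\sum_{h=1}^jh^{-1/2}(\xi_{s\pm h}-1)\Big|\le K .$$
By (3.2), $\mathbb P(H^c)\le4n(en)^{1/4}n^{-A/2}=O(1/n)$.

Put $\varepsilon=p\eta$ and $\tau=p+\varepsilon(2K+4)$. Both $\varepsilon K$ and $\tau$ are bounded. Let $\Psi$ add $\tau$ to $\xi_s$ and multiply $\xi_{s+h}$ by $1+\varepsilon_h$ for $1\le|h|\le M$, where $\varepsilon_h=\varepsilon|h|^{-1/2}$. On $H$,
$$\sum_{h=1}^j\Big(1-\frac hj\Big)h^{-1/2}\xi_{s\pm h}\ge\sqrt j-2-K .$$
Indeed, the sum with each $\xi$ replaced by 1 is at least $\sqrt j-2$, and the remainder is an average of the partial sums controlled by $H$.

By (4.1), on $H$ the map $\Psi$ raises $W_s(j,j')$ by at least $p(1+\eta\sqrt{j+j'})$. It lowers no other $W_{s_i}(j,j')$. Hence $\Psi(\mathcal A\cap H)\subseteq E_0$.

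The map $\Psi$ is affine and injective. On $H$, its Jacobian times the ratio of the exponential densities is
$$e^{-\tau}\prod_h(1+\varepsilon_h)e^{-\varepsilon_h\xi_{s+h}}\ \ge\ \exp\big(-\tau-2\varepsilon K-\varepsilon^2(1+\log n)\big),$$
where we used $\log(1+u)\ge u-u^2/2$ for $u\ge0$. This is bounded below by a positive constant. So $\mathbb P(\mathcal A\cap H)=O(\mathbb P(E_0))$, and (4.3) completes the proof. □

**Lemma 4.2** *Fix a shape $(n_1,\dots,n_p)$, indices $a<b$ and an integer $m\ge1$. Suppose that, for every $|j|\le m$, replacing $(n_a,n_b)$ by $(n_a+j,n_b-j)$ gives a shape in $\Delta$. For uniform data, the partition of shape $(n_1,\dots,n_p)$ in natural order is extreme with probability $O(K^{2p-2}/\sqrt m)$.*

*Proof* Let $M=\lfloor m/K^4\rfloor$. If $M<2$ the bound is trivial, so assume $M\ge2$.

Suppose that $G$ holds and that the partition is extreme, with $c$ and $\gamma$ as in (2.1). The cuts $s_a,\dots,s_{b-1}$ can move together in either direction. This forces $\gamma_a<0<\gamma_b$. Scale $c$ so that $\gamma_b-\gamma_a=1$. Then the numbers $u_i=\gamma_{i+1}-\gamma_i$, $a\le i<b$, form a probability vector.

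Let $F(j)$ be the value of $c\cdot\bar\theta^\pi$ after these cuts move by $j$, and let $\mu_i$ be the original average of $x$ on part $i$. The averages of $x$ on part $a$, on a part $i$ with $a<i<b$, and on part $b$ change by
$$\frac{j(\bar x_{s_a}(j)-\mu_a)}{n_a+j},\qquad \frac{j(\bar x_{s_i}(j)-\bar x_{s_{i-1}}(j))}{n_i},\qquad \frac{j(\mu_b-\bar x_{s_{b-1}}(j))}{n_b-j},$$
respectively. The average of the indices in each part is affine in $j$. Hence, for a number $C$ independent of $j$,
$$\frac{F(j)-F(0)}j=C-\sum_{i=a}^{b-1}u_i\,\bar x_{s_i}(j)+e(j), \tag{4.4}$$
where
$$e(j)=-\frac{\gamma_aj}{n_a+j}\big(\bar x_{s_a}(j)-\mu_a\big)+\frac{\gamma_bj}{n_b-j}\big(\mu_b-\bar x_{s_{b-1}}(j)\big).$$
We have $n_a,n_b>m$ and $|\gamma_a|+\gamma_b=1$. So (3.1) gives $|e(j)|\le2K|j|/\sqrt m$ for $|j|\le m/2$.

The left side of (4.4) is negative for $j>0$ and positive for $j<0$. Subtracting its values at $j$ and $-j'$, for $1\le j,j'\le M$, we get
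$$\sum_iu_iW_{s_i}(j,j')\ge-\frac{2K(j+j')}{\sqrt m}\ge-\frac3K\sqrt{j+j'} .$$

The vector $u$ depends on the data. Round it to a probability vector $v$ whose coordinates are multiples of $1/\lceil K^2\rceil$, with $\|u-v\|_1\le p/K^2$. On $G$ we have $|W_{s_i}(j,j')|\le K\sqrt{j+j'}$, so $v$ satisfies (4.2).

Since $v$ has at most $p-1$ coordinates, there are $O(K^{2p-4})$ possible vectors $v$. By Lemma 4.1, each satisfies (4.2) with probability $O(K^2/\sqrt m)$. Sum these probabilities and add $\mathbb P(G^c)$. □

**Theorem 4.3** *Fix $p\ge2$. There are positive constants $C_1,C_2$ such that, for uniform data and all large $n$,*
$$C_1\sqrt n\ \le\ \max_\Delta\ \mathbb E\,V(\Delta)\ \le\ C_2\sqrt n\,\log^{2p-2}n ,$$
*where the maximum is over all bounded-shape sets $\Delta$.*

*Proof* The lower bound follows from Theorem 3.3.

For the upper bound, fix one of the $p!$ orders and relabel it as the natural one. For $a<b$, let $\Delta_{ab}$ consist of the shapes in $\Delta$ with $n_i=U_i$ for $a<i<b$ and $n_i=L_i$ for $i\notin[a,b]$. By Lemma 2.2, the shape of an extreme partition lies in one of these sets.

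The shapes in $\Delta_{ab}$ are indexed by an interval of values of $n_a$. At most two of them have any given distance $m$ from the nearer end of this interval. By Lemma 4.2, the expected number that give extreme partitions is at most
$$2+\sum_{m=1}^nO(K^{2p-2}/\sqrt m)=O(K^{2p-2}\sqrt n).$$
Sum over the pairs $a<b$ and over the orders. □

By Lemma 2.1, the same estimates hold for the expected number of evaluations needed to maximize a general convex objective.

## 5 Constrained-shape problems

We finally allow arbitrary sets $\Delta$, with $p\ge3$. Identify a shape with its vector $s=(s_1,\dots,s_{p-1})$ of cuts in natural order. Let $F_c(s)$ be the value of $c\cdot\bar\theta^\pi$ for the corresponding partition. Put
$$t^*=\Big(\frac1p,\dots,\frac{p-1}p\Big),\qquad c^*=(1,\dots,p),\qquad Jc=\Big(\frac{c_i+c_{i+1}}2\Big)_{i=1}^{p-1}.$$
The linear map $J$ is onto $\mathbb R^{p-1}$.

Both constructions below keep $c$ near $c^*$, and keep $s/n$ near $t^*$ for all $s\in\Delta$. Then (2.1) holds for every shape in $\Delta$, so only partitions in natural order compete. Thus $s$ gives a vertex whenever it uniquely maximizes such an $F_c$ over $\Delta$.

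**Proposition 5.1** *For fixed $p\ge3$, the maximum of $V(\Delta)$ over all data and all $\Delta$ is $\Theta(n^{p-2})$.*

*Proof* Consider an extreme partition in natural order. If $c_2<0$, then also $c_1<0$, so $s_1$ is the smallest feasible value given the other cuts. If $c_2>0$, then $c_{p-1},c_p>0$, so $s_{p-1}$ is the largest feasible value given the other cuts. Hence $V(\Delta)\le2\,p!\binom{n-1}{p-2}$.

For the lower bound, choose a strictly increasing $C^1$ function $Q$ on $[0,1]$ with $Q(i/p)=i/p$ and $Q'(i/p)=\tau$, whose average on $[(i-1)/p,i/p]$ is $(i-\frac12)/p$. This is possible for every $\tau>0$. Let $\theta^k$ be the average of $Q$ on $[(k-1)/n,k/n]$. Then $F_c(s)=\varphi_c(s/n)$, where, with $t_0=0$ and $t_p=1$,
$$\varphi_c(t)=\sum_{i=1}^p\frac{c_i}{t_i-t_{i-1}}\int_{t_{i-1}}^{t_i}Q .$$
Differentiation gives $\nabla\varphi_c(t^*)=Jc$. The Hessian of $\varphi_{c^*}$ at $t^*$ is $-p\tau I$ plus a matrix independent of $\tau$. Fix $\tau$ so large that it is negative definite.

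By continuity and the surjectivity of $J$, there is a ball about $t^*$ with the following property. For each $t$ in the ball, some $c$ near $c^*$ makes $\varphi_c$ strictly concave on the ball and gives $\nabla\varphi_c(t)=Jc^*$.

There are $\Omega(n^{p-1})$ integer vectors $s$ with $s/n$ in the ball, and $(Jc^*)\cdot s$ takes $O(n)$ values on them. Let $\Delta$ consist of those with the most frequent value. Then $|\Delta|=\Omega(n^{p-2})$, and each $s\in\Delta$ uniquely maximizes its own $F_c$ over $\Delta$. □

Our last construction rests on the classical fact that a sphere of radius $n$ in $\mathbb R^{p-1}$ passes close to about $n^{p-3+2/p}$ lattice points in convex position; see Andrews [1] for the exponent and Bárány and Larman [3] for its sharpness. We need these points to be well separated.

**Theorem 5.2** *Fix $p\ge3$. There are nonrandom sets $\Delta$ of shapes with $|\Delta|=\Omega(n^{p-3+2/p})$ such that, for uniform data, $V(\Delta)\ge|\Delta|$ with probability tending to one.*

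*Proof* Choose a small constant $\varepsilon>0$, and then a small constant $\varepsilon'\in(0,\frac14]$. Put $\nu=Jc^*/|Jc^*|$, $\ell=n^{1/p}$ and $\delta=\varepsilon'\ell^2/n=\varepsilon'\ell^{2-p}$. Let
$$S=\big\{w\in\mathbb R^{p-1}:\ n-\delta\le|w|\le n,\ \ \big|w/|w|-\nu\big|\le\varepsilon\big\}.$$
Its volume is at least a constant multiple of $\delta n^{p-2}$, with a constant independent of $\varepsilon'$.

Translate $S$ by $z=nt^*-n\nu+z'$, where $z'$ is uniform in the unit cube. The expected number of lattice points in $z+S$ is $\operatorname{vol}S$.

Let $v$ be an integer vector with $0<|v|\le\ell$. If $w$ and $w+v$ lie in $S$, then $\big|2w\cdot v+|v|^2\big|\le2n\delta$. This confines $w$ to a slab of width $2n\delta/|v|$ near an equator. So the expected number of lattice pairs in $z+S$ with difference $v$ is $O(\delta^2n^{p-2}/|v|)$. The sum over all such $v$ is $O(\varepsilon'\delta n^{p-2})$, which is at most $\frac12\operatorname{vol}S$ for small $\varepsilon'$.

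Delete one point of each such pair. For some $z$, this leaves a set $\Delta$ of $\Omega(n^{p-3+2/p})$ lattice points at mutual distances greater than $\ell$. For distinct $s,s'\in\Delta$,
$$2(s-z)\cdot(s'-s)\le2n\delta-|s'-s|^2\le-\tfrac12|s'-s|^2 .$$
So the unit vector $\nu_s=(s-z)/|s-z|$ satisfies
$$\nu_s\cdot(s'-s)\le-\frac{|s'-s|^2}{4n}. \tag{5.1}$$

Now suppose that $G$ holds, and put $j=s'-s$. When the cuts move from $s$ to $s'$, the average $\mu_i$ of $x$ on part $i$ changes by
$$\frac{j_i(\bar x_{s_i}(j_i)-\mu_i)-j_{i-1}(\bar x_{s_{i-1}}(j_{i-1})-\mu_i)}{n_i+j_i-j_{i-1}},$$
where terms belonging to unmoved cuts are omitted. All part sizes are of order $n$. Also $\bar x_{s_i}(j_i)=x_{s_i}+O(K\sqrt{|j|})$, and any two averages of $x$ differ by at most $K\sqrt n$. The averages of the indices contribute $(Jc)\cdot j$. Hence, for bounded $c$,
$$F_c(s')-F_c(s)=(J_sc)\cdot j+O(K|j|^{3/2}/n),$$
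where $J_s$ is a linear map independent of $s'$, with $\|J_s-J\|=O(K/\sqrt n)$.

Since $J$ is onto and $\varepsilon$ is small, we can choose $c$ near $c^*$ with $J_sc=|Jc^*|\,\nu_s$. As $|j|>n^{1/p}$, we have $K|j|^{3/2}=o(|j|^2)$. By (5.1), $s$ uniquely maximizes $F_c$ over $\Delta$. So on $G$ every shape in $\Delta$ gives a vertex. □

Two gaps remain for uniform data. For bounded shapes we have not determined the correct power of the logarithm in Theorem 4.3. For general sets of shapes and $p\ge3$, Proposition 5.1 and Theorem 5.2 place the best exponent between $p-3+2/p$ and $p-2$, and we do not know its value.
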